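# Gap Functions and Existence of Solutions to Quasimonotone Generalized Vector Equilibrium Problems without Weak Closedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized vector equilibrium problems on a fixed weakly compact convex subset of a Banach space. The ordering cones are solid, may vary from point to point, and lie in an arbitrary locally convex space. We prove that a weak solution exists when the data are quasimonotone, semi-continuous in the norm topology, cone-convex on the whole space in the last variable, and satisfy a diagonal condition. No weak closedness, complete continuity, uniform continuity or monotone scalarization is assumed. If the data are given on a convex set whose interior meets the feasible set, semi-continuity along line segments suffices. In particular, every hemicontinuous quasimonotone vector variational inequality whose data are defined on the whole space is solvable on every nonempty weakly compact convex set. The proof is a descent argument for a Lipschitz gap function.

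**Key words:** generalized vector equilibrium problem, gap function, quasimonotonicity, variable domination structure, weak compactness

## 1. Introduction

In this paper $X$ is a real Banach space, $V$ and $Z$ are locally convex Hausdorff spaces, and $D\subseteq Z$. The set $E\subseteq X$ is nonempty, convex and weakly compact, and $\Omega$ is a convex set with $E\subseteq\Omega\subseteq X$ (possibly $\Omega=E$). Topological terms in $X$ refer to the norm unless the weak topology is named. The values of $C:\Omega\to2^V$ are proper closed convex cones with nonempty interior, those of $Q:\Omega\to2^D$ are nonempty and compact, and those of $F:\Omega\times D\times X\to2^V$ are nonempty.

We consider the problem of finding $\bar x\in E$ and $\bar z\in Q(\bar x)$ such that

$$\text{(GVEP)}\qquad F(\bar x,\bar z,y)\subseteq V\setminus-\operatorname{int}C(\bar x),\quad\forall y\in E,$$

and its weak form (WGVEP), in which $\bar z$ may depend on $y$. Both include the vector variational inequality for a mapping $T:\Omega\to\mathcal L(X,V)$, which asks for $\bar x\in E$ such that

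$$\text{(VVI)}\qquad T(\bar x)(y-\bar x)\notin-\operatorname{int}C(\bar x),\quad\forall y\in E.$$

In Ref. [15], Li, Teo, Yang and Wu constructed gap functions and proved existence theorems for such problems, allowing also a moving constraint set. Their existence theorems need compactness and semi-continuity in the same topology. In infinite dimensions, however, the feasible set is usually compact only weakly, while the data are continuous only in norm. For scalar problems, monotonicity bridges the two topologies. This is the theorem of Hartman and Stampacchia [9], which was carried over to quasimonotone operators in Ref. [8].

Vector versions have been studied since Chen and Yang [3]; see Refs. [1, 4, 13, 14, 20]. Those known to us that go beyond monotone data use an additional hypothesis: weak closedness of $V\setminus-\operatorname{int}C(x)$ or of its graph, complete continuity of the operators $T(x)$, weak semi-continuity of the data, or generalized monotonicity of a scalarization. The first of these forces $C(x)$ to contain a subspace of finite codimension, so it fails for every pointed cone when $\dim V=\infty$.

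Two obstacles explain these hypotheses.

1. The sets to which the KKM lemma is applied are complements of open convex sets, and need not be weakly closed. Even a weak limit of solutions may fail to be a solution (Remark 4.1).
2. Quasimonotonicity and pseudomonotonicity need not pass to linear scalarizations. When the cones vary, they may have no nonzero positive functional in common.

We show that none of the additional hypotheses is needed for existence. The main result is Theorem 4.1, on fields of open convex cones. Theorem 4.2 derives from it the solvability of (WGVEP) for convex, quasimonotone, norm semi-continuous data, in the sense of Definition 2.1. It also gives the solvability of (GVEP) when, as in Ref. [15], $Q$ has convex values and $F$ is properly quasi-concave in $z$. If $E\cap\operatorname{int}\Omega\ne\emptyset$, semi-continuity is required only along segments. The constraint set is fixed throughout.

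Section 2 contains definitions and two geometric lemmas. In Section 3, we introduce a gap function and prove a descent lemma and a minimax inequality for it. In Section 4, we prove the existence theorems.

## 2. Preliminary Results

We write $\mathbb B(x,r)$ for a closed ball of $X$. After rescaling the norm, we assume $\operatorname{diam}E\le1$.

DEFINITION 2.1. *The data $(C,Q,F)$ are called*

(1) *convex if, for all $x\in\Omega$, $z\in Q(x)$, $y_1,y_2\in X$ and $\lambda\in(0,1)$, we have $0\in F(x,z,x)\subseteq C(x)$ and*
$$\lambda F(x,z,y_1)+(1-\lambda)F(x,z,y_2)\subseteq F(x,z,\lambda y_1+(1-\lambda)y_2)+C(x);$$

(2) *quasimonotone if, for all $x,y\in\Omega$,*
$$\big[F(y,z,x)\subseteq\operatorname{int}C(y),\ \forall z\in Q(y)\big]\Longrightarrow\big[F(x,z,y)\cap-C(x)\ne\emptyset,\ \forall z\in Q(x)\big],$$
*and pseudomonotone if this holds with $-\operatorname{int}C(x)$ in place of $-C(x)$;*

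(3) *semi-continuous over $Y\subseteq\Omega$ if $\{(x,v):x\in Y,\ v\in\operatorname{int}C(x)\}$ is open in $Y\times V$, the restriction of $Q$ to $Y$ is upper semi-continuous, and that of $F$ to $Y\times D\times X$ is lower semi-continuous;*

(4) *properly quasi-concave if, for all $x,y\in E$, the set $Q(x)$ is convex and*
$$F(x,z,y)\subseteq\big(F(x,z_1,y)\cup F(x,z_2,y)\big)+C(x)\quad\text{whenever } z_1,z_2\in Q(x),\ z\in[z_1,z_2].$$

THEOREM 2.1 (Theorem 4 [7]). *Let $A$ and $B$ be nonempty compact convex sets in locally convex Hausdorff spaces. If $f:A\times B\to\mathbb R$ is lower semi-continuous, quasi-convex in the first variable and quasi-concave in the second, then $\min_A\sup_Bf=\sup_B\min_Af$.*

THEOREM 2.2 (Ekeland [5]). *Let $(M,d)$ be a nonempty complete metric space, let $f:M\to\mathbb R$ be lower semi-continuous and bounded below, and let $\varepsilon>0$. Then some $x\in M$ satisfies $f(x')>f(x)-\varepsilon d(x,x')$ for all $x'\ne x$.*

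THEOREM 2.3 (Lindenstrauss [16], Troyanski [19]).

(i) *The closed linear span of $E$ has an equivalent norm $|\cdot|$ such that $2|y_n|^2+2|y|^2-|y_n+y|^2\to0$ implies $y_n\to y$.*

(ii) *Every nonempty weakly compact convex set $H\subseteq X$ is the closed convex hull of its strongly exposed points.*

Here $\bar x\in H$ is *strongly exposed* if some $p\in X^*$ attains its maximum over $H$ at $\bar x$ and all maximizing sequences converge to $\bar x$. We fix a positive multiple $q$ of $|\cdot|^2$ with $q\le1$ on $E$.

DEFINITION 2.2. *A function $\varphi$ on a nonempty closed convex set $A\subseteq E$ is admissible if it is bounded, continuous and convex and, on each nonempty convex subset of $A$, all its minimizing sequences converge to a common limit.*

LEMMA 2.1. *If $h:E\to\mathbb R$ is convex and Lipschitz and $\mu>0$, then $\varphi=h+\mu q$ is admissible.*

*Proof.* Let $(y_n)$ be a minimizing sequence in a convex set $L$. By weak compactness, $\varphi$ has a minimizer $b$ on $\operatorname{cl}L$. Then
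$$0\le\mu\Big[\frac{q(y_n)+q(b)}2-q\Big(\frac{y_n+b}2\Big)\Big]\le\frac{\varphi(y_n)+\varphi(b)}2-\varphi(b)\to0.$$
By Theorem 2.3(i), $y_n\to b$. □

DEFINITION 2.3. *Let $\mathcal A$ be a nonempty family of nonempty convex subsets of $E$. A transversal of $\mathcal A$ is a closed convex set $H\subseteq E$ that meets $\operatorname{cl}L$ for every $L\in\mathcal A$.*

By weak compactness and Zorn's lemma, every transversal contains a minimal one. If $H$ is a transversal and $\delta>0$, the closed convex set
$$H_\delta=\{y\in E:\operatorname{dist}(y,H)\le\delta\}$$
meets every $L\in\mathcal A$.

LEMMA 2.2. *Let $H$ be a minimal transversal of $\mathcal A$, let $\bar x$ be a strongly exposed point of $H$, and let $\theta>0$. There exist $\delta>0$, $L_0\in\mathcal A$ and an admissible function $\varphi$ on $E$ such that*
$$\{y\in H_\delta:\varphi(y)\ge0\}\subseteq\mathbb B(\bar x,\theta)\qquad\text{and}\qquad\varphi\ge2\ \text{ on }L_0\cap H_\delta.$$

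*Proof.* Choose a continuous affine function $h$ with $h(\bar x)=3$ and $H\cap\{h\ge-2\}\subseteq\mathbb B(\bar x,\theta/2)$. By minimality, $H\cap\{h\le2\}$ misses $\operatorname{cl}L_0$ for some $L_0\in\mathcal A$. By weak compactness, $H_\delta\cap\{h\le2\}$ also misses $\operatorname{cl}L_0$ for small $\delta$. Take such a $\delta$ with $\delta\le\theta/2$ and $\delta\operatorname{Lip}(h)\le1$, and put $\varphi=h+q$. The second assertion follows.

If $y\in H_\delta$ and $\varphi(y)\ge0$, then $h(y)\ge-1$, so a point $y'\in H$ nearest to $y$ has $h(y')\ge-2$. Hence $\|y-\bar x\|\le\theta$. □

Removing a small slice from a minimal convex set is the device used by Namioka and Asplund [17] to prove the Ryll-Nardzewski theorem.

## 3. A Gap Function for (WGVEP)

We first pass from the data to a field of cones $P:\Omega\to2^X$. The following properties will be used.

- **(P1)** Each $P(x)$ is convex (possibly empty), is invariant under multiplication by positive scalars, and does not contain $0$.
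- **(P2)** The set $\{(x,d):x\in E,\ d\in P(x)\}$ is open in $E\times X$.
- **(P2′)** Each $P(x)$ is open. If $x,y\in\Omega$ and $x-y\in P(x)$, then $x-y\in P(x+t(y-x))$ for all small $t>0$.
- **(P3)** If $x,y\in\Omega$, $x-y\in P(y)$ and $P(x)\ne\emptyset$, then $x-y\in\operatorname{cl}P(x)$.

A point $x\in E$ is an *equilibrium* of $P$ if $P(x)\cap(x-E)=\emptyset$. The field associated with $(C,Q,F)$ is $P(x)=\{t(x-y):t>0,\ y\in I(x)\}$, where
$$I(x)=\{y\in X:F(x,z,y)\cap-\operatorname{int}C(x)\ne\emptyset,\ \forall z\in Q(x)\}.$$

LEMMA 3.1. *Let the data be convex, and let $P$ be the associated field.*

(i) *(P1) holds, and the equilibria of $P$ are the solutions of (WGVEP).*

(ii) *Semi-continuity over $E$ implies (P2). Semi-continuity over every segment in $\Omega$ implies (P2′).*

(iii) *Quasimonotonicity implies (P3). For pseudomonotone data, $x-y\in P(y)$ implies $x-y\in P(x)$.*

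*Proof.* (i) Define $J(x)$ like $I(x)$, with $-C(x)$ in place of $-\operatorname{int}C(x)$. Convexity of the data gives $x\in J(x)\setminus I(x)$ and
$$\lambda I(x)+(1-\lambda)J(x)\subseteq I(x),\quad0<\lambda\le1.\tag{1}$$
Thus $I(x)$ is convex and (P1) holds. A point $x\in E$ solves (WGVEP) exactly when $I(x)\cap E=\emptyset$. Since $(x,y]\subseteq I(x)$ for $y\in I(x)$, this means that $x$ is an equilibrium.

(ii) If the data are semi-continuous over $Y$, then
$$O=\{(x,z,y)\in Y\times D\times X:F(x,z,y)\cap-\operatorname{int}C(x)\ne\emptyset\}\tag{2}$$
is open in $Y\times D\times X$. As $Q$ is upper semi-continuous with compact values, the graph of $I$ over $Y$ is open. Hence so is the graph of $P$ over $Y$. Both assertions follow.

(iii) Let $x-y\in P(y)$. Then $y=\lambda w+(1-\lambda)x$ with $w\in I(y)$ and $\lambda\in(0,1)$. For $z\in Q(y)$, choose $v_1\in F(y,z,w)\cap-\operatorname{int}C(y)$. Every $v\in F(y,z,x)$ satisfies
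$$\lambda v_1+(1-\lambda)v\in F(y,z,y)+C(y)\subseteq C(y),$$
so $v\in\operatorname{int}C(y)$. Pseudomonotonicity now gives $y\in I(x)$. Quasimonotonicity gives $y\in J(x)$, and $J(x)\subseteq\operatorname{cl}I(x)$ by (1) if $I(x)\ne\emptyset$. □

For $x,y\in E$, set
$$G(y)=\{u\in E:u-y\notin P(u)\},\qquad g(x)=-\sup_{y\in E}\operatorname{dist}(x,G(y)).\tag{3}$$
Note that $y\in G(y)$. We shall need three properties of a function $\rho:E\times E\to[0,\infty)$.

- **(R1)** $\rho(\cdot,y)$ is 1-Lipschitz for each $y$.
- **(R2)** $\rho(x,\cdot)$ is quasi-concave for each $x$.
- **(R3)** $\rho((1-t)x+ty,y)\le(1-t)\rho(x,y)$ for $0\le t\le1$.

They imply $\rho(x,y)\le\|x-y\|$.

THEOREM 3.1. *Let the data be convex and semi-continuous over $E$. Then $g$ is a 1-Lipschitz gap function of (WGVEP); that is, $g\le0$, and $g(x)=0$ exactly at the solutions. The function $\rho(x,y)=\operatorname{dist}(x,G(y))$ satisfies (R1) and (R2). It satisfies (R3) if the data are also pseudomonotone.*

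*Proof.* By Lemma 3.1, the sets $G(y)$ are closed and their intersection is the solution set. This proves the assertions on $g$, and (R1) is clear. By (P1), $G(y)\subseteq G(y_1)\cup G(y_2)$ for $y\in[y_1,y_2]$, which gives (R2). For pseudomonotone data, Lemma 3.1(iii) shows that $G(y)$ is star-shaped about $y$: if $u\in G(y)$, then $(1-t)u+ty\in G(y)$. This gives (R3). □

In the rest of this section, $\rho$ is any function satisfying (R1)–(R3). For $r\ge0$ and an admissible function $\varphi$ on $A$, put
$$L(x,r)=\{y\in E:\rho(x,y)>r\},\qquad m(x,r)=\inf\{\varphi(y):y\in A\cap L(x,r)\},$$
with $\inf\emptyset=\infty$. The sets $L(x,r)$ are convex by (R2), and $m$ is upper semi-continuous in $(x,r)$ by (R1).

The next lemma moves $x$ toward the solution of a regularized subproblem, as in Fukushima's descent method [6]. No derivative is available here, and a convexity argument takes its place.

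LEMMA 3.2. *Let $\alpha\in\mathbb R$, and let $S\subseteq A$ be a nonempty closed convex set containing $\{y\in A:\varphi(y)\ge\alpha\}$. Let $x_0\in E$, $r_0\ge0$, $\eta>0$ and $\bar t\in(0,1)$, and put $r(t)=(1-t)r_0+t\eta$. Suppose that $m(x_0,r_0)\ge\alpha$ and*
$$m((1-t)x_0+ta,\,r(t))<\infty,\quad\forall t\in[0,\bar t],\ a\in S.\tag{4}$$
*Then there is $a\in S$ such that*
$$m((1-\bar t)x_0+\bar ta,\,r(\bar t))\ge\max\{\alpha,\varphi(a)\}.$$

*Proof.* (1) *A single step.* Let $m(x,r)<\infty$, and let $b$ be the limit of the minimizing sequences of $\varphi$ in $A\cap L(x,r)$. Thus $\varphi(b)=m(x,r)$. Put $x_s=(1-s)x+sb$ and $r_s=(1-s)r+s\eta$. We claim that
$$m(x_s,r_s)\ge m(x,r)\quad\text{for all small }s>0.\tag{5}$$
If $\|y-b\|\le\eta$, then (R1) and (R3) give $\rho(x_s,y)\le(1-s)\rho(x,y)+s\eta$. Hence
$$L(x_s,r_s)\cap\mathbb B(b,\eta)\subseteq L(x,r).\tag{6}$$
Choose $y_0\in A\cap L(x,r)$ so nearly minimal that every $y\in A\cap L(x,r)$ with $\varphi(y)\le\varphi(y_0)$ satisfies $\|y-b\|<\eta$. By (R1), for small $s$ the convex set
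$$N_s=\{y\in A\cap L(x_s,r_s):\varphi(y)\le\varphi(y_0)\}$$
contains $y_0$. By (6), it contains no point with $\|y-b\|=\eta$. Therefore $N_s\subseteq\mathbb B(b,\eta)$, and (6) gives $N_s\subseteq L(x,r)$. Since $m(x_s,r_s)=\inf_{N_s}\varphi$, (5) follows.

(2) *Continuation.* Let $M$ consist of $(0,x_0)$ and all pairs $(t,x)$ such that $0<t\le\bar t$, $x=(1-t)x_0+ta$ with $a\in S$, and $m(x,r(t))\ge\max\{\alpha,\varphi(a)\}$. Since $m$ is upper semi-continuous, $M$ is closed in $\mathbb R\times X$. Theorem 2.2 gives $(t,x)\in M$ such that every other $(t',x')\in M$ satisfies
$$t'-t<\tfrac12(1-\bar t)\big(|t'-t|+\|x'-x\|\big).\tag{7}$$
Suppose that $t<\bar t$. By (4), step (1) applies at $(x,r(t))$, and $b\in S$ because $\varphi(b)\ge\alpha$. For small $s$, put $t'=t+s(1-t)\le\bar t$ and $x'=x_s$. Then $r(t')=r_s$ and $x'=(1-t')x_0+t'a'$, where $a'\in[a,b]$ (and $a'=b$ if $t=0$). Thus $a'\in S$ and $\varphi(a')\le m(x,r(t))$, so $(t',x')\in M$ by (5).

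The right side of (7) is at most $s(1-\bar t)$, while the left side equals $s(1-t)$. This contradiction shows that $t=\bar t$. □

LEMMA 3.3. *Let $U\subseteq E$ be nonempty and convex, let $\varepsilon>0$, and let $H$ be a minimal transversal of $\{L(x,\varepsilon):x\in U\}$. Then no strongly exposed point of $H$ is interior to $U$ relative to $E$.*

*Proof.* Suppose that $\bar x$ is such a point. Choose $0<\theta<\min\{1,\varepsilon/3\}$ with $E\cap\mathbb B(\bar x,\theta)\subseteq U$. Lemma 2.2 provides $\delta$, $\varphi$ and $L_0=L(x_0,\varepsilon)$ with $x_0\in U$. Apply Lemma 3.2 with
$$A=H_\delta,\quad S=A\cap\mathbb B(\bar x,\theta),\quad\alpha=0,\quad r_0=\eta=\varepsilon,\quad\bar t=1-\theta.$$
Condition (4) holds because all the points occurring in it lie in $U$. We obtain $x\in U$ with $\|x-\bar x\|\le2\theta$ and $0\le m(x,\varepsilon)<\infty$. Take $y\in A\cap L(x,\varepsilon)$. Then $\varphi(y)\ge0$, so $\|y-\bar x\|\le\theta$. Hence $\varepsilon<\rho(x,y)\le3\theta$, a contradiction. □

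THEOREM 3.2. *If $\rho$ satisfies (R1)–(R3), then $\inf_{x\in E}\sup_{y\in E}\rho(x,y)=0$.*

*Proof.* Otherwise there is $\varepsilon>0$ such that all the sets $L(x,\varepsilon)$ are nonempty. A minimal transversal of this family has a strongly exposed point, contrary to Lemma 3.3 with $U=E$. □

*Remark* 3.1. Theorem 3.2 is a Ky Fan type inequality in which (R3) replaces weak lower semi-continuity in $x$. For pseudomonotone data as in Theorem 3.1, it gives $\sup_Eg=0$. It remains to show that the supremum is attained, although $g$ need not be weakly upper semi-continuous.

## 4. Existence of Solutions for (WGVEP) and (GVEP)

THEOREM 4.1. *Let $P:\Omega\to2^X$ satisfy (P1), (P3) and one of the following conditions:*

(a) *(P2) holds;*

(b) *(P2′) holds and $E\cap\operatorname{int}\Omega\ne\emptyset$.*

*Then $P$ has an equilibrium in $E$.*

The proof is by contradiction. In Lemmas 4.1 and 4.2 we assume:

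**(H)** $E$ is separable, $P$ satisfies (P1), (P2) and (P3), and $P$ has no equilibrium.

Let $(a_n)_{n\ge1}$ be dense in $E$, and put
$$a_0=\sum_{n\ge1}2^{-n}a_n,\qquad E_0=\{ta_0+(1-t)y:y\in E,\ 0<t\le1\}.$$
The set $E_0$ is dense in $E$, and $tE_0+(1-t)E\subseteq E_0$ for $0<t\le1$. A functional $p\in X^*$ that attains its maximum over $E$ at a point of $E_0$ is constant on $E$. Such inner points were used for scalar quasimonotone problems in Ref. [8]. With $G$ as in (3), define
$$\rho(x,y)=\operatorname{dist}(x,G(y))\ \text{ if }y\in E_0,\qquad\rho(x,y)=0\ \text{ otherwise}.$$
Thus $y\in L(x,r)$ exactly when $y\in E_0$ and, for some $r'>r$,
$$u-y\in P(u),\quad\forall u\in E\cap\mathbb B(x,r').\tag{8}$$

LEMMA 4.1. *Under (H), $\rho$ satisfies (R1)–(R3), and $L(x,0)\ne\emptyset$ for all $x\in E$.*

*Proof.* (R1) and (R2) follow as in Theorem 3.1, because $E_0$ is convex. The set $L(x,0)=E_0\cap(x-P(x))$ is nonempty because $x$ is not an equilibrium, $P(x)$ is open and $E_0$ is dense.

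For (R3), we show that $G(y)$ is star-shaped about $y\in E_0$. Suppose that $u\in G(y)$ but $(1-t)u+ty\notin G(y)$, where $0<t<1$. By (P2), for $y'\in E$ near $y$ the point $u'=(1-t)u+ty'$ satisfies $u'-y'\in P(u')$. The vectors $u-u'$ and $u-y'$ are positive multiples of $u'-y'$, so (P3) gives $u-y'\in\operatorname{cl}P(u)$.

Since $u-y\notin P(u)$, there is $p\in X^*$ with $p>0$ on $P(u)$ and $p(u-y)\le0$. Then $p(y')\le p(u)\le p(y)$ for all $y'\in E$ near $y$. So $y$ maximizes $p$ over $E$, and $p$ is constant on $E$. This makes $u$ an equilibrium, contrary to (H). □

Lemma 3.2 always ends with a positive radius. The next lemma, which is in the spirit of the Brøndsted–Rockafellar theorem [2], returns to radius zero at a small cost. It is here that the solidity of the cones is decisive.

LEMMA 4.2. *Assume (H). Let $A\subseteq E$ be closed and convex, and let $\hat x\in E$ satisfy $A\cap L(\hat x,0)\ne\emptyset$. There are $\tau\in(0,1)$ and $\Lambda>0$, depending only on $A$ and $\hat x$, with the following property. Let $\varphi$ be admissible on $A$, and put $\omega=\sup_A\varphi-\inf_A\varphi$. If $x\in E\cap\mathbb B(\hat x,\tau)$ and $0\le r\le\tau$, then $m(x,r)<\infty$, and some $x^*\in E$ satisfies*
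$$\|x^*-x\|\le\Lambda\sqrt r,\qquad m(x^*,0)\ge m(x,r)-\Lambda\omega\sqrt r.$$

*Proof.* Fix $\hat y\in A\cap L(\hat x,0)$. By (P2), there is $c\in(0,1)$ such that
$$u-\hat y+w\in P(u)\quad\text{for }u\in E\cap\mathbb B(\hat x,c),\ \|w\|\le c.\tag{9}$$
For $y\in A$ and $0<\sigma\le1$, put $y^\sigma=(1-\sigma)y+\sigma\hat y$. Then $y^\sigma\in A\cap E_0$ and $\varphi(y^\sigma)\le\varphi(y)+\sigma\omega$. For $u\in E\cap\mathbb B(\hat x,c)$ and $\|w_1\|+\|w_2\|\le c\sigma$, we have
$$u-y+w_1\in P(u)\ \Longrightarrow\ u-y^\sigma+w_2\in P(u).\tag{10}$$
Indeed, the second vector equals $(1-\sigma)(u-y+w_1)+\sigma(u-\hat y+w)$ with $\|w\|\le c$.

*Claim.* Let $x\in E\cap\mathbb B(\hat x,c/2)$ and $0<\kappa:=\sqrt r\le c/5$, and put $r_1=(1-c/4)r$. Then some $x_1\in E$ satisfies
$$\|x_1-x\|\le\kappa,\qquad m(x_1,r_1)\ge m(x,r)-10\omega\kappa/c.\tag{11}$$

To prove this, we apply Lemma 3.2 to a small copy of $A$ near $x$. Put
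$$\bar t=c/2,\qquad\sigma=5\kappa/c,\qquad j(y)=x+\kappa(y-x).$$
The function $\varphi\circ j^{-1}$ is admissible on $j(A)\subseteq E$; let $\tilde m$ be the corresponding function $m$. Note that $j(E_0)\subseteq E_0$ and
$$\kappa^{-1}(u-j(y))=u-y+(\kappa^{-1}-1)(u-x).\tag{12}$$
We use (8) with $r'\le2r$. All points $u$ below then satisfy $\|u-x\|\le\bar t\kappa+2r\le\kappa$, so they lie in $\mathbb B(\hat x,c)$.

(1) *Passing to the copy.* Let $y\in A$ and $j(y)\in L(x,r)$. For $u\in E\cap\mathbb B(x,r')$, the last term of (12) has norm at most $2\kappa$. By (10) with $w_2=0$, we get $y^\sigma\in L(x,r)$. Hence
$$m(x,r)\le\tilde m(x,r)+\sigma\omega.\tag{13}$$

(2) *Shrinking the radius.* If $u\in E$ and $\|u-x\|\le\bar t\kappa+2r$, the last term of (12) has norm at most $\bar t+2\kappa\le c$. By (9), $j(\hat y)\in L(x',r)$ for every $x'\in E\cap\mathbb B(x,\bar t\kappa)$. So Lemma 3.2 applies to $\tilde m$, starting from $(x,r)$, with $S=j(A)$, $\alpha=\tilde m(x,r)$ and $\eta=r/2$. It gives $a\in A$ and $x_1=x+\bar t\kappa(a-x)$ such that
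$$\infty>\beta:=\tilde m(x_1,r_1)\ge\max\{\tilde m(x,r),\varphi(a)\}.\tag{14}$$

(3) *Passing back.* Let $y\in A\cap L(x_1,r_1)$, and put $y'=(1-\bar t)y^\sigma+\bar ta\in A\cap E_0$. Then $j(y')=x_1+(1-\bar t)\kappa(y^\sigma-x)$. For $u\in E\cap\mathbb B(x_1,r')$,
$$\frac{u-j(y')}{(1-\bar t)\kappa}=u-y^\sigma+w_2,\qquad w_2=x-u+\frac{u-x_1}{(1-\bar t)\kappa},$$
and $\|w_2\|\le\kappa+4\kappa=c\sigma$. By (10) with $w_1=0$, we get $j(y')\in L(x_1,r_1)$. Therefore, by (14),
$$\beta\le\varphi(y')\le(1-\bar t)\varphi(y^\sigma)+\bar t\beta,$$
which gives $\beta\le\varphi(y)+\sigma\omega$. Thus $\beta\le m(x_1,r_1)+\sigma\omega$. Together with (13) and (14), this proves the claim.

Now put $\Lambda_0=(1-\sqrt{1-c/4})^{-1}$ and $\Lambda=10\Lambda_0/c$, and choose $\tau>0$ with $\tau+\Lambda_0\sqrt\tau\le c/5$. Let $x$ and $r$ be as in the lemma. By (9), $\hat y\in L(x,r)$, so $m(x,r)<\infty$. If $r=0$, take $x^*=x$.

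If $r>0$, iterate the claim with $r_n=(1-c/4)^nr$. Since $\sum_{n\ge0}\sqrt{r_n}=\Lambda_0\sqrt r$, the points $x_n$ stay in $\mathbb B(\hat x,c/2)$ and converge to some $x^*\in E$. Summing (11) and using the upper semi-continuity of $m$ gives both estimates. □

*Proof of Theorem 4.1.* Suppose that $P$ has no equilibrium.

**Case (a).** The sets $\{y\in E:x-y\in P(x)\}$ are nonempty and convex, and the condition $x-y\in P(x)$ is open in $x$. A partition of unity gives a continuous $f:E\to E$ with $x-f(x)\in P(x)$. Let $E_1\subseteq E$ be a singleton, and let $E_{n+1}$ be the closed convex hull of $E_n\cup f(E_n)$. The closure of $\bigcup_{n\ge1}E_n$ is separable, convex, weakly compact and $f$-invariant. Replacing $E$ by this set, we may assume (H).

Let $H$ be a minimal transversal of $\{L(x,0):x\in E\}$, and let $\bar x$ be a strongly exposed point of $H$. Take $\tau$ from Lemma 4.2 for the pair $(E,\bar x)$, and put
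$$U=E\cap\mathbb B(\bar x,\tau),\qquad\theta=\tau/2.$$
Lemma 2.2 provides $\delta$, $\varphi$ and $L_0=L(x_0,0)$. Let $m$ correspond to $\varphi$ on $A=H_\delta$. Then $m(\cdot,0)$ is finite on $E$, and $m(x_0,0)\ge2$.

(1) *There is $x_1\in U$ with $m(x_1,0)\ge1$.*

Put $S=A\cap\mathbb B(\bar x,\theta)$ and $d_S=\operatorname{dist}(\cdot,S)$. The set
$$M=\{x\in E:m(x,0)\ge1+d_S(x)\}$$
is closed and contains $x_0$. By Theorem 2.2, some $x_1\in M$ satisfies
$$d_S(x)\ge d_S(x_1)-\tfrac\theta4\|x-x_1\|,\quad\forall x\in M.\tag{15}$$
It suffices to show that $d_S(x_1)<\theta$. Suppose not, and let $\bar t$ be the number $\tau$ of Lemma 4.2 for the pair $(A,x_1)$. For $0<\eta\le\bar t$, Lemma 3.2 applies from $(x_1,0)$ with $\alpha=1+d_S(x_1)$. It gives $x'=(1-\bar t)x_1+\bar ta$, with $a\in S$, such that
$$m(x',\bar t\eta)\ge1+d_S(x_1).$$
By convexity of $d_S$, we also have $d_S(x')\le d_S(x_1)-\bar t\theta$. For small $\eta$, Lemma 4.2 yields $x^*\in E$ with
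$$\|x^*-x'\|\le\bar t\theta/2,\qquad m(x^*,0)\ge1+d_S(x_1)-\bar t\theta/2.$$
Then $d_S(x^*)\le d_S(x_1)-\bar t\theta/2$, so $x^*\in M$. Since $\|x^*-x_1\|<2\bar t$, this contradicts (15).

(2) *For some $\varepsilon>0$, $H_{\delta/2}$ is a transversal of $\{L(x,\varepsilon):x\in U\}$.*

Let $m_0$ correspond to the admissible function $\operatorname{dist}(\cdot,H)+\delta q/4$ on $E$. Since $H$ is a transversal, $m_0(\cdot,0)\le\delta/4$ on $E$. By Lemma 4.2 for the pair $(E,\bar x)$, there is $\varepsilon>0$ such that $m_0(x,\varepsilon)<\delta/2$ for all $x\in U$. So $L(x,\varepsilon)$ meets $H_{\delta/2}$.

(3) *The contradiction.*

Let $H'\subseteq H_{\delta/2}$ be a minimal transversal of the family in step (2), and take $y\in H'\cap\operatorname{cl}L(x_1,\varepsilon)$. Then $y$ is a limit of points of $H_\delta\cap L(x_1,0)$, so $\varphi(y)\ge1$ by step (1). The set $\{\varphi\le0\}$ is closed and convex, so by Theorem 2.3(ii), $H'$ has a strongly exposed point at which $\varphi>0$. This point lies in $\mathbb B(\bar x,\tau/2)$ and is therefore interior to $U$ relative to $E$. This contradicts Lemma 3.3.

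**Case (b).** We reduce this to case (a), in analogy with Kato's result on hemicontinuous monotone operators [12]. For $x\in E$, put
$$N(x)=\{t(x-w):t>0,\ w\in\operatorname{int}\Omega\},\qquad\tilde P(x)=P(x)\cap N(x).$$
The field $N$ has convex values and an open graph, and $x-y\in N(y)$ implies $x-y\in N(x)$. Hence $\tilde P$ satisfies (P1) and (P3) on $E$. It has no equilibrium, because $E\cap\operatorname{int}\Omega$ is dense in $E$ and each $P(x)$ is open. It remains to prove (P2) for $\tilde P$.

Fix $x\in E$. Let $R$ be the set of $d$ such that $(x,d)$ is interior to the graph of $P$ in $E\times X$. The set $R$ is open and convex, and we must show that $\tilde P(x)\subseteq R$.

Let $W\subseteq\tilde P(x)$ be nonempty and open. By (P2′), $W$ is the union of the sets
$$W_{n,k}=\{d\in W:x-d/n\in\Omega,\ \mathbb B(d,1/k)\subseteq P(x-d/n)\},\quad n,k\ge1.$$
By Baire's theorem, some $\operatorname{cl}W_{n,k}$ contains a ball $\mathbb B(d_0,2\varepsilon)\subseteq W$. Let $u\in E$ be so close to $x$ that $w=n(u-x)$ has norm at most $\min\{1/k,\varepsilon\}$. For $d\in W_{n,k}$,
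$$u-(x-d/n)=(d+w)/n\in P(x-d/n).$$
Since $P(u)\ne\emptyset$, (P3) gives $d+w\in\operatorname{cl}P(u)$. Hence $\mathbb B(d_0,\varepsilon)\subseteq\operatorname{cl}P(u)$.

An open convex set is the interior of its closure, so $P(u)$ contains the interior of this ball, and $d_0\in R$. As $W$ was arbitrary, the open set $\tilde P(x)$ lies in $\operatorname{cl}R$, and therefore in $R$. Thus $\tilde P$ contradicts case (a). □

THEOREM 4.2. *Suppose that the following conditions hold:*

(i) *the data $(C,Q,F)$ are convex and quasimonotone;*

(ii) *either they are semi-continuous over $E$, or $E\cap\operatorname{int}\Omega\ne\emptyset$ and they are semi-continuous over every segment in $\Omega$.*

*Then (WGVEP) has a solution $\bar x$. If the data are also properly quasi-concave, there is $\bar z\in Q(\bar x)$ such that $(\bar x,\bar z)$ solves (GVEP).*

*Proof.* The first assertion follows from Lemma 3.1 and Theorem 4.1. For the second, we use the minimax step of Ref. [15].

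For $z\in Q(\bar x)$ and $y\in E$, let $f(z,y)=1$ if $F(\bar x,z,y)$ meets $-\operatorname{int}C(\bar x)$, and $f(z,y)=0$ otherwise. The function $f$ is lower semi-continuous because the set (2) is open. It is quasi-concave in $y$ by Definition 2.1(1), and quasi-convex in $z$ by Definition 2.1(4). Moreover, $\min_zf(z,y)=0$ for every $y\in E$.

By Theorem 2.1, applied to $Q(\bar x)$ and the convex hull of any finite subset of $E$, the closed sets $\{z\in Q(\bar x):f(z,y)=0\}$ have the finite intersection property. Since $Q(\bar x)$ is compact, they have a common point $\bar z$. □

COROLLARY 4.1. *Let $\operatorname{int}C(\cdot)$ have an open graph in $\Omega\times V$, as it does when $C$ is constant. Let $T:\Omega\to\mathcal L(X,V)$ satisfy*
$$T(y)(x-y)\in\operatorname{int}C(y)\ \Longrightarrow\ T(x)(x-y)\in C(x),\quad\forall x,y\in\Omega.\tag{16}$$
*Then (VVI) has a solution in each of the following cases:*

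(a) *$x\mapsto T(x)d$ is continuous on $E$ for every $d\in X$;*

(b) *$E\cap\operatorname{int}\Omega\ne\emptyset$ and $T$ is hemicontinuous; that is, $t\mapsto T(x+t(y-x))(y-x)$ is right continuous at $0$ for all $x,y\in\Omega$.*

*Proof.* The field $P(x)=\{d:T(x)d\in\operatorname{int}C(x)\}$ satisfies (P1), and its equilibria solve (VVI). If $P(x)\ne\emptyset$, its closure is $\{d:T(x)d\in C(x)\}$, so (16) gives (P3). In case (a), the Banach–Steinhaus theorem, applied along convergent sequences, shows that $(x,d)\mapsto T(x)d$ is continuous on $E\times X$. So (P2) holds. In case (b), (P2′) holds. Apply Theorem 4.1. □

*Remark* 4.1. The solution set need not be weakly closed. Let $E$ be the unit ball of $\ell^2$, with basis $e_0,e_1,\dots$, let $V=\ell^\infty$ and $C=\ell^\infty_+$, and put
$$T(x)d=\big((1+x_0-x_n)(d_0-d_n)\big)_{n\ge1}.$$
This operator is affine, continuous and monotone. Each $e_n$ with $n\ge1$ solves (VVI), because the $n$th component of $T(e_n)$ vanishes. The weak limit $0$ does not, because $T(0)(-e_0)=-(1,1,\dots)$.

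*Remark* 4.2. Theorem 4.1 also applies to scalar set-valued operators $Q$ with weak* compact values, through $P(x)=\{d:\min_{z\in Q(x)}\langle z,d\rangle>0\}$. Here (P2) holds if $Q$ is norm-to-weak* upper semi-continuous. Condition (P3) holds, for example, if $\min_{z\in Q(x+td)}\langle z,d\rangle$ is nondecreasing in $t$. Up to sign, this is a relaxed one-sided Lipschitz condition. Inclusions of that type were treated by Galerkin approximation in separable Hilbert spaces in Ref. [18].

*Remark* 4.3. Weak compactness cannot be relaxed. By James's theorem [11], every other nonempty closed bounded convex set carries an unsolvable scalar problem with constant $T$.

The use of the two cones $C(y)$ and $C(x)$ in (16) is also essential. Let $f$ be a continuous self-map of the unit ball of $\ell^2$ without fixed points [10]. Take $V=\ell^2$, let $T(x)$ be the identity, and put $C(x)=\{v:\langle x-f(x),v\rangle\ge0\}$. Then $f(x)-x\in-\operatorname{int}C(x)$ for every $x$, so (VVI) has no solution, although $T$ is constant.

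The choice $K(x)=\{f(x)\}$ shows that a moving constraint set that is merely norm continuous cannot be allowed either. We do not know whether Theorem 4.1 extends to constraint sets that are Mosco continuous along weakly convergent sequences, or whether the interior condition in case (b) can be removed.
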